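\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,mdframed,xspace}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\rd}{\textsc{Resolve Delegation}\xspace}
\newcommand{\yes}{\textsc{yes}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\collapse}{\ensuremath{\mathsf{NP}\subseteq\mathsf{coNP/poly}}\xspace}
\newcommand{\GG}{\mathcal G}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1[#1]}

\title{On Tight Conditional Lower Bounds for Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In \rd, every voter who does not vote herself must be assigned one of the delegates she trusts, so that none of the $t$ casting voters collects more than $\lambda$ votes. Dey, Maiti and Sharma observed that the problem has a kernel with $\lambda t$ vertices. They proved it \NP-hard for constant $\lambda$ and maximum degree $\Delta$, and $\mathsf{W[1]}$-hard for treewidth. We determine how far these results can be improved. Unless \collapse, there is no kernel with $\lambda t/100$ vertices and no compression to $(\lambda t/90)^2$ bits. This holds on acyclic graphs, and under any one of the restrictions $\lambda=3$, $t=2$ and $\lambda=t$. We next solve the problem in time $b^w n^{O(1)}$ given a tree decomposition of width $w$, where $b=\lambda$ for $\Delta=3$ and $b=2\lambda-2$ for $\Delta\ge4$. Under the Primal Pathwidth SETH, this base is optimal for all fixed $\lambda,\Delta\ge3$. On path decompositions, improving the base for a single such pair $(\lambda,\Delta)$ is equivalent to refuting that hypothesis.
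\end{abstract}

\section{Introduction}

{\em Liquid democracy} lets a voter pass her ballot to someone she trusts, who may pass it on in turn. Many votes can end up in few hands this way. G\"olz et al.~\cite{golz} proposed that voters name several acceptable delegates and that a mechanism choose among them. For example, let voters $1$ and $2$ cast ballots, let voter $3$ trust only voter $1$, and let voter $4$ trust voters $2$ and $3$. Sending the vote of $4$ to $3$ gives voter $1$ three of the four votes, while sending it to $2$ splits the votes evenly. The \rd problem asks whether the choices can be made so that nobody casts more than $\lambda$ votes. The input is a directed graph of trust, whose $t$ sinks are the casting voters.

Dey, Maiti and Sharma~\cite{dms} studied the parameterized complexity of this problem, and their results raise two questions. First, an instance with more than $\lambda t$ voters can be rejected at once, which gives a kernel. Can any preprocessing do substantially better than counting the voters? Second, the problem is hard for $\lambda$ together with the maximum degree, and it is hard for treewidth. What is its complexity when the three parameters are combined?

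\subsection{Related Work}

\rd is the unit-demand case of minimum congestion confluent flow~\cite{golz}, for which Chen et al.~\cite{chen} gave a $(1+\ln t)$-approximation and logarithmic hardness. Dressler and Strehler~\cite{ds} studied a capacitated variant on graphs of bounded treewidth. The closest work to ours is~\cite{dms}. Besides the kernel, it proves \NP-hardness for $t=3$ and for $\lambda=\Delta=3$, and $\mathsf{W[1]}$-hardness for treewidth. We know of no later improvement of these results.

The standard framework for kernel lower bounds~\cite{fs,dvm,dm} determines the exponent of the kernel size, and so leaves a gap of $k^{\eps}$ for parameter $k$; see~\cite{jp} for several graph problems. A recent preprint~\cite{fvs} excludes compressions of \textsc{Feedback Vertex Set} to $o(k^2\log k)$ bits. Bounds without this gap are therefore not new in themselves, and we claim no priority for the general method. Our argument combines isolation~\cite{vv} with the pruning of candidate assignments, in the tradition of Fortune~\cite{fortune} and Sivakumar~\cite{siva}.

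Optimal bases for treewidth algorithms were first obtained by Lokshtanov, Marx and Saurabh~\cite{lms}, whose grid layout we use. Marx, Sankar and Schepper~\cite{mss} obtained them for degree-constrained subgraphs. These papers assume the Strong Exponential Time Hypothesis (SETH). Refutations of the Exponential Time Hypothesis, and hence of SETH, were announced in 2026 (see~\cite{sh}), and we use neither. We use the Primal Pathwidth SETH (pw-SETH) of Lampis~\cite{lampis}. It follows from the analogue of SETH for clauses of unbounded width, which~\cite{sh} lists as open. As in~\cite{iy,lampis}, we give reductions in both directions, so the equivalence we prove does not depend on the truth of the hypothesis.

\subsection{Our Contribution}

We show that, unless \collapse, the kernel of~\cite{dms} is optimal up to a constant factor, both in vertices and in bits. This holds whether $\lambda$ is large, $t$ is large, or both are. We then show that, under the pw-SETH, the optimal base of the running time for treewidth is
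\[
b=b(\lambda,\Delta)=\begin{cases}\lambda&\text{if }\Delta=3,\\ 2\lambda-2&\text{if }\Delta\ge4,\end{cases}
\]
for every $\lambda\ge3$. The jump is caused by voters who both name two delegates and are named by two others. All our lower bounds hold on acyclic graphs. Table~\ref{tbl} compares the results with~\cite{dms}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Parameter}&\textbf{In~\cite{dms}}&\textbf{Achievable}&\textbf{Ruled out here}\\\hline\hline
$(\lambda,t)$&kernel&$\lambda t$ vertices~\cite{dms}&$\lambda t/100$ vertices [Thm.~\ref{thm:kernel}]\\\hline
$(\lambda,t)$&kernel&$O((\lambda t)^2)$ bits~\cite{dms}&$(\lambda t/90)^2$ bits [Thm.~\ref{thm:kernel}]\\\hline\hline
$w$; fixed $\lambda,\Delta\ge3$&--&$b^w$ [Thm.~\ref{thm:alg}]&$b^{(1-\eps)w}$ [Thm.~\ref{thm:lower}]\\\hline
$w$&$\mathsf{W[1]}$-hard&$(2\lambda-2)^w$ [Thm.~\ref{thm:alg}]&$F(w)\lambda^{(1-\eps)w}$ [Thm.~\ref{thm:lower}]\\\hline
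\end{tabular}
\medskip
\caption{Upper and lower bounds. The first two lower bounds hold unless \collapse, and the last two assume the pw-SETH. Here $w$ is the width of a given tree decomposition and $F$ is any function. Running times omit factors $n^{O(1)}$.}\label{tbl}
\end{table}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $\ind{P}$ for the indicator of a statement $P$. Logarithms are binary. A graph $\GG=(\VV,\EE)$ is directed and has $n$ vertices. A {\em sink} is a vertex of out-degree $0$, and $t$ is the number of sinks. The {\em degree} of a vertex is its in-degree plus its out-degree, and $\Delta$ bounds the degrees. Tree and path decompositions refer to the underlying undirected graph and have polynomially many bags.

A {\em compression} is a deterministic polynomial time many-one reduction to an arbitrary language. A {\em kernel} is a compression from a problem to itself. The {\em primal graph} of a CNF formula joins two variables if they share a clause. The {\em pw-SETH}~\cite{lampis} states that there is no $\eps>0$ for which satisfiability of a CNF formula $\varphi$, given with a path decomposition of width $p$ of its primal graph, can be decided in time $2^{(1-\eps)p}|\varphi|^{O(1)}$.

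\begin{lemma}[Valiant and Vazirani~\cite{vv}]\label{lem:vv}
There is a randomized polynomial time map $\varphi\mapsto\varphi'$ on CNF formulas with the following properties. If $\varphi$ is unsatisfiable, then so is $\varphi'$. Otherwise $\varphi'$ has exactly one satisfying assignment with probability at least $1/|\varphi|^{O(1)}$.
\end{lemma}

\subsection{Problem Definition}

Suppose every non-sink vertex chooses one outgoing arc. The {\em weight} of a vertex $v$ is then the number of vertices, $v$ included, that reach $v$ along chosen arcs. A chosen arc {\em carries} the weight of its tail.

\begin{mdframed}
\begin{definition}[\rd]
The input is a graph $\GG$ and an integer $\lambda$. The question is whether every non-sink vertex can choose one outgoing arc so that every vertex reaches a sink along chosen arcs and every sink has weight at most $\lambda$.
\end{definition}
\end{mdframed}

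The formal definition in~\cite{dms} does not explicitly forbid chosen cycles, although the informal one does. Our hard instances are acyclic, so the lower bounds hold under either reading. The case $\lambda\le2$ is a bipartite matching problem and the case $\lambda>n$ is a reachability problem. We therefore assume $3\le\lambda\le n$.

For $c\in[\lambda-1]$, a {\em bin of capacity $c$} is a directed path on $\lambda-c$ vertices that ends in a sink. Other arcs may enter it only at its first vertex. The sink has weight at most $\lambda$ exactly when these arcs carry at most $c$ in total.

\section{Results: Kernelization Hardness}

We first embed a formula with $\Theta(\lambda t)$ variables into an instance with prescribed $\lambda$ and $t$.

\begin{definition}
A CNF formula is {\em evenly satisfiable} if, under some assignment, every clause can be charged to one of its true literals so that no literal is charged more than twice.
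\end{definition}

For large $\lambda$, a heavy bundle of votes walks through one literal of each variable and fills a sink exactly, so that no clause can use those literals. For $\lambda\le4$ we use the reduction of~\cite[Theorem~2]{dms}.

\begin{lemma}\label{lem:embed}
Let $\lambda\ge3$ and $t\ge2$, and let $\Psi$ be a CNF formula with at most $\lambda t/24$ variables and no empty clause. In time polynomial in $|\Psi|+\lambda t$ we can build an acyclic graph $\GG$ with exactly $t$ sinks such that
\begin{enumerate}
\item[(i)] if $\Psi$ is evenly satisfiable, then $(\GG,\lambda)$ is a \yes instance;
\item[(ii)] if $(\GG,\lambda)$ is a \yes instance, then $\Psi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Create a vertex for each literal, and a vertex for each clause with arcs to its literals. The rest of the construction uses at most $t$ sinks, and we add isolated vertices to reach exactly $t$.

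Suppose $\lambda\le4$. Make each literal the first vertex of a bin of capacity $2$. This uses at most $\lambda t/12\le t$ sinks. For each variable $x$, add a path on two vertices whose last vertex has arcs to $x$ and $\bar x$. The path fills the bin of the literal it chooses, which we regard as false. The other literal has room for two clauses. Both claims follow.

Suppose $\lambda\ge5$, and let $\ell=\lfloor(\lambda-1)/4\rfloor$. Since $\ell\ge\lambda/8$ and $\lfloor t/2\rfloor\ge t/3$, we can divide the variables into at most $\lfloor t/2\rfloor$ blocks of size at most $\ell$. For a block $x_1,\dots,x_k$, let $W=\lambda-1-k\ge3k$ and add
\begin{itemize}
\item a directed path $P$ on $W$ vertices, with arcs from its last vertex to $x_1$ and $\bar x_1$;
\item all four arcs from $\{x_i,\bar x_i\}$ to $\{x_{i+1},\bar x_{i+1}\}$, for each $i<k$;
\item a sink $z$, with arcs from $x_k$ and $\bar x_k$ to $z$;
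\item a bin of capacity $W$, with an arc into it from each of the $2k$ literals.
\end{itemize}

In one direction, take an assignment that satisfies $\Psi$ evenly. Route $P$ through the false literals to $z$, which gets weight $W+k+1=\lambda$. Each clause chooses the literal it is charged to. The true literals choose the bin and bring it at most $3k\le W$.

In the other direction, take a solution. A literal on the route from $P$ has weight more than $W$, so it does not choose the bin. Hence the route passes through exactly one literal of each variable of the block and ends in $z$. This already gives $z$ weight $\lambda$, so no clause chooses a literal on the route. Setting the literals on the routes to false satisfies $\Psi$.\qed
\end{proof}

Satisfiability is \NP-hard for formulas in which every literal occurs at most twice (see the next proof), and every satisfying assignment of such a formula is even. Thus Lemma~\ref{lem:embed} sharpens~\cite[Theorem~1]{dms}, which uses three sinks and graphs with cycles.

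\begin{corollary}
\rd is \NP-hard on acyclic graphs with two sinks.
\end{corollary}

We next store an arbitrary table of $q^4$ bits in a formula with about $3q^2$ variables. A map $h:\{0,1\}^k\to\ZZ_q^4$ is {\em affine} if $h(u)=Au+c$ for some $A\in\ZZ_q^{4\times k}$ and $c\in\ZZ_q^4$. The integer $q\ge2$ need not be prime.

\begin{lemma}\label{lem:table}
Let $\varphi$ be a CNF formula of length at most $s$ with at least $k$ variables, let $h:\{0,1\}^k\to\ZZ_q^4$ be affine, and let $S\subseteq\ZZ_q^4$. In time polynomial in $s+q$ we can build a CNF formula $\Psi(\varphi,h,S)$ with at most $3q^2+q(s\log q)^{O(1)}$ variables and no empty clause. It is evenly satisfiable if the first $k$ bits $u$ of some satisfying assignment of $\varphi$ have $h(u)\in S$, and it is unsatisfiable otherwise.
\end{lemma}

\begin{proof}
A circuit of size $q(s\log q)^{O(1)}$ evaluates $\varphi$ and computes the bits $e_{r,\alpha}=\ind{h(u)_r=\alpha}$ for $r\in[4]$ and $\alpha\in\ZZ_q$. Write clauses that describe its gates and require $\varphi$ to be true. Replace each variable with $d$ occurrences by $d+1$ copies, made equal by a cycle of implications, and give each occurrence its own copy. From now on $e_{r,\alpha}$ denotes the spare copy of that variable. In the resulting formula $\Gamma$, every literal occurs at most twice and each positive literal $e_{r,\alpha}$ occurs once.

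View $S$ as a set of pairs $(i,j)$ with $i,j\in\ZZ_q^2$. Add variables $a_i,c_j,d_j$ for all $i,j\in\ZZ_q^2$, the clause $\bigvee_j d_j$, and the clauses
\begin{gather*}
\bar a_i\vee e_{1,i_1},\qquad \bar a_i\vee e_{2,i_2},\qquad
\bar c_j\vee e_{3,j_1},\qquad \bar c_j\vee e_{4,j_2},\\
\bar d_j\vee c_j,\qquad \bar d_j\vee\bigvee_{i:(i,j)\in S}a_i .
\end{gather*}

In one direction, take a satisfying assignment. Some $d_j$ is true. Hence $c_j$ is true, and so is some $a_i$ with $(i,j)\in S$. By $\Gamma$, the assignment satisfies $\varphi$ and has $h(u)=(i,j)$.

In the other direction, take a satisfying assignment of $\varphi$ with $h(u)=(i^*,j^*)\in S$, and extend it to $\Gamma$. Of the new variables, make only $a_{i^*},c_{j^*},d_{j^*}$ true. Charge each clause of $\Gamma$ to any true literal. Every true literal $\bar a_i$, $\bar c_j$ or $\bar d_j$ takes the two clauses that contain it. Seven clauses remain. We charge one each to $a_{i^*}$, $c_{j^*}$, $d_{j^*}$ and the four true literals $e_{r,\alpha}$.\qed
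\end{proof}

Call a set $\RR$ of pairs $(\lambda,t)$ with $\lambda\ge3$ and $t\ge2$ {\em dense} if there is a constant $c$ such that, for every large $k$, some pair in $\RR$ has $k\le\lambda t\le k^c$. Each of the conditions $\lambda=3$, $t=2$ and $\lambda=t$ defines a dense set.

The idea of our first theorem is that a short compression must confuse two tables. If $\varphi$ has a unique satisfying assignment, that assignment cannot hash to an entry where the two tables differ. Repeating this step eliminates all but polynomially many candidates.

\begin{theorem}\label{thm:kernel}
Let $\RR$ be dense, and consider \rd on acyclic graphs with $(\lambda,t)\in\RR$. Unless \collapse, no compression outputs at most $(\lambda t/90)^2$ bits whenever $\lambda t$ is large, and no kernel outputs at most $\lambda t/100$ vertices whenever $\lambda t$ is large. The kernel is allowed to output any instance of \rd.
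\end{theorem}

\begin{proof}
An instance with at most $\lambda t/100$ vertices can be written in $(\lambda t/100)^2+O(\log(\lambda t))$ bits, since its cap can be truncated at its number of vertices. So it suffices to prove the first claim. Suppose that such a compression $K$ exists.

Consider formulas $\varphi$ of length at most $s$. Fix $(\lambda,t)\in\RR$ with $s^{c_0}\le\lambda t\le s^{O(1)}$ for a large constant $c_0$. Put $q=\lfloor\sqrt{\lambda t/80}\rfloor$ and $M=q^4$. For large $s$, the formula $\Psi(\varphi,h,S)$ has at most $\frac{10}{3}q^2\le\lambda t/24$ variables. Let $I(\varphi,h,S)$ be the instance that Lemma~\ref{lem:embed} builds from it. This is a \yes instance exactly when $h$ maps the prefix of some satisfying assignment of $\varphi$ into $S$. We need two facts.

(a) {\em For all $\varphi$ and $h$, there are $S\ne S'$ with $K(I(\varphi,h,S))=K(I(\varphi,h,S'))$.} There are $2^M$ sets $S$ and fewer than $2^{(\lambda t/90)^2+1}$ outputs. The claim follows since $M=(1-o(1))(\lambda t/80)^2$.

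(b) {\em If $L\subseteq\{0,1\}^k$ and $|L|>M^2$, then some affine $h$ maps $L$ onto $\ZZ_q^4$.} Choose $A$ and $c$ uniformly at random. For distinct $u,u'\in L$, the vector $u-u'$ has an entry $\pm1$, so $A(u-u')$ is uniform. The values $h(u)$ are therefore uniform and pairwise independent. By Chebyshev's inequality, a given point is missed with probability at most $M/|L|$. Hence some point is missed with probability at most $M^2/|L|<1$.

Now consider the following nondeterministic procedure on input $\varphi$. It starts with a list $L$ that contains only the empty string. Once for each variable of $\varphi$, it replaces every string in $L$ by its two one-bit extensions, and then repeats the following while $|L|>M^2$.
\begin{enumerate}
\item Guess an affine map $h$ and sets $S\ne S'$.
\item Reject unless $h(L)=\ZZ_q^4$ and $K(I(\varphi,h,S))=K(I(\varphi,h,S'))$.
\item Delete every $u\in L$ for which $h(u)$ lies in exactly one of $S$ and $S'$.
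\end{enumerate}
At the end, it accepts if no string in $L$ satisfies $\varphi$.

Step 3 always deletes a string, and $|L|\le2M^2$ throughout. So the procedure runs in polynomial time. By (a) and (b), some computation reaches the end, and hence every unsatisfiable $\varphi$ is accepted. Suppose that $\varphi$ has exactly one satisfying assignment. If Step 3 deleted its prefix, exactly one of $I(\varphi,h,S)$ and $I(\varphi,h,S')$ would be a \yes instance. This is impossible, because they have the same image under $K$. Thus no computation accepts $\varphi$.

Finally, given any formula of length $m$, apply Lemma~\ref{lem:vv} independently a polynomial number of times. By a union bound, the random bits can be fixed so that every satisfiable formula of length $m$ yields at least one formula with a unique satisfying assignment. Let $s=m^{O(1)}$ bound the lengths of the outputs, and take these bits and $(\lambda,t)$ as advice. The input is unsatisfiable if and only if the procedure can accept every output. So $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, which is equivalent to \collapse.\qed
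\end{proof}

Taking $\lambda=t$, and using $\lambda t\le(\lambda+t)^2/4$ for the upper bound, gives the following.

\begin{corollary}
For the parameter $k=\lambda+t$, \rd has a kernel with $k^2/4$ vertices. It has none with $k^2/400$ vertices for all large $k$, unless \collapse.
\end{corollary}

\section{Results: Algorithmic Hardness}

We now turn to pathwidth. Capacity constraints are inequalities, so a value sent across a separator can decrease on the way. We reduce through a problem that has this feature built in.

\begin{definition}[Register program]
A {\em register program} has $w$ registers with values in $\{0,\dots,b-1\}$, all initially $0$. A {\em move} mentions some of the registers and gives a pair of values $(\alpha_i,\beta_i)$ for each mentioned register $i$. It can be executed if each such register holds {\em at least} $\alpha_i$, and it then sets that register to $\beta_i$. The program is a sequence of {\em steps}, each a nonempty set of moves. It is {\em feasible} if one move of each step can be executed, in order.
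\end{definition}

A single checksum, in the manner of Berger's codes~\cite{berger}, turns all the inequalities into equalities.

\begin{lemma}\label{lem:program}
Let $b\ge3$, $r\ge1$ and $g=\lfloor r\log b\rfloor$. Let $\varphi$ have one to three literals per clause, and let it be given with a path decomposition of its primal graph whose largest bag has size $p$. Put $w_0=r\lceil p/g\rceil$. There is a register program with at most $w_0+\log w_0+2$ registers and $rb^{3r+1}|\varphi|^{O(1)}$ moves that is feasible if and only if $\varphi$ is satisfiable. It can be built in time polynomial in $b^r+|\varphi|$.
\end{lemma}

\begin{proof}
Assign the variables greedily to $p$ one-bit slots, so that variables that share a bag get different slots. Scanning the decomposition gives a sequence of operations. We overwrite a slot with an arbitrary bit when its variable first appears, and we test each clause at a bag that contains its variables. All tests can be passed exactly when $\varphi$ is satisfiable.

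Divide the slots into $\lceil p/g\rceil$ groups of size at most $g$. Store each group, read as a binary number, as $r$ digits in base $b$. This uses $w_0$ {\em data} registers. Append one operation per group that resets it to zero. Let $B=w_0(b-1)$, and use $1+\lceil\log_b w_0\rceil$ further registers for the digits of a {\em checksum}. Let $\Phi$ be the checksum plus the sum of the data registers.

The first step sets the checksum to $B$. Each operation then becomes a step whose moves mention the checksum and the at most three groups involved. The step has a move for each pair of old and new contents of these groups that the operation permits, and each pair of old and new checksums in $\{0,\dots,B\}$ that leaves $\Phi$ unchanged. The old digits are the $\alpha_i$ and the new digits are the $\beta_i$. This gives at most $2^{3g}(B+1)\le w_0b^{3r+1}$ moves. The last step has one move, which mentions the checksum and has the digits of $B$ as both $\alpha_i$ and $\beta_i$.

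In one direction, a run of the operations that passes all tests gives an execution with $\Phi=B$ from the first step on. In the other direction, take any execution. After the first step $\Phi=B$. No later move increases $\Phi$, and a move decreases it if some register exceeds its $\alpha_i$. Just before the last step the data registers are zero and the checksum is at least $B$, so $\Phi\ge B$. Hence every earlier move found exactly the values $\alpha_i$, and the execution is a run that passes all tests.\qed
\end{proof}

We next build logic from vertices of small degree, in the style of constraint logic~\cite{hd}. A {\em gadget} is an acyclic graph with some dangling outgoing arcs, called {\em ports}. A vertex with a port is not a sink. A set $O$ of ports is {\em sufficient} if every non-sink vertex can choose an internal arc or a port in $O$ so that all sinks have weight at most $\lambda$ and every chosen port carries weight $1$. Supersets of sufficient sets are sufficient.

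To {\em link} two ports, we direct both into a new bin of capacity $1$. The bin accepts at most one of them, and only with weight $1$. So if all ports of some gadgets are linked in pairs, the resulting graph is a \yes instance exactly when each link can be awarded to one of its two ports so that every gadget receives a sufficient set. This graph is acyclic.

A {\em chain} of length $m$ is a path $u_1\to\dots\to u_m$ in which every $u_k$ has a port, the $k$-th port, and $u_m$ also has an {\em exit} arc. If exactly the first $s$ ports are available, the least weight that the exit can carry is $m-s$. The exit can carry nothing only if all the ports are available.

A {\em fork} consists of an arc $z'\to z$, arcs from $z$ into two bins of capacity $2$, and one chain exiting into each bin. If $z$ has weight $2$, it fills the bin it chooses, and the chain at that bin must send nothing. We use three kinds of gadget.
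\begin{itemize}
\item \textsc{Free} is a chain of length $1$ exiting into a bin of capacity $1$. Every set is sufficient.
\item \textsc{Split} is a fork with chains of lengths $1$ and $2$. The port of the first chain is the {\em root} and the other two are the {\em leaves}. A set is sufficient exactly when it contains the root or both leaves.
\item \textsc{Or} has one, two or three ports, and exactly the nonempty sets are sufficient. With one or two ports it is a single vertex. With three ports it is a fork with two chains of length $1$ and an extra port at $z'$. If that port is used, $z$ has weight $1$ and fits into either bin.
\end{itemize}

Now take a collection of gadgets whose ports are labelled by literals, where no vertex has two ports labelled with the same variable. We define its {\em completion} by treating each variable $x$ as follows. If one of its two literals labels no port, add a \textsc{Free} gadget with that label. While two unlinked ports are labelled with the same literal, link them to the leaves of a new \textsc{Split} and label its root with that literal. Finally, link the remaining port labelled $x$ to the remaining port labelled $\bar x$.

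\begin{lemma}\label{lem:logic}
The completion is a \yes instance if and only if, under some assignment, the ports with true labels are sufficient for every original gadget.
\end{lemma}

\begin{proof}
Given the assignment, award each link to its port with a true label if it has one, and to its \textsc{Split} leaf otherwise. Every \textsc{Split} receives its root or both leaves.

Conversely, take a successful award. Call a literal true if its port wins the final link of its variable. A \textsc{Split} that loses its root must win both leaves. By induction, every port with a false label loses its link. So the ports with true labels include a sufficient set for each original gadget.\qed
\end{proof}

The next gadget determines the base. It passes $b$ different values through one vertex.

\begin{lemma}\label{lem:wire}
Let $\lambda\ge3$, $\Delta\in\{3,4\}$ and $b=b(\lambda,\Delta)$. There is a gadget, the {\em wire}, with degrees at most $\Delta$, in- and out-degrees at most $2$, and $b-1$ ports on each of two sides. For $0\le s,s'\le b-1$, the first $s$ left ports and the first $s'$ right ports together are sufficient if and only if $s+s'\ge b-1$.
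\end{lemma}

\begin{proof}
The two sides share only one vertex $v$, the {\em centre}. For $\Delta=3$, the centre is a sink and each side is a chain of length $\lambda-1$ exiting into $v$. The condition for sufficiency is $1+(\lambda-1-s)+(\lambda-1-s')\le\lambda$, that is, $s+s'\ge\lambda-1$.

For $\Delta=4$, each side has its own sink and an arc from $v$ to that sink. It also has a chain of length $\lambda-2$ exiting into $v$ and a chain of length $\lambda-1$ exiting into its sink. List the ports of the short chain first and those of the long chain after them. With the first $s$ ports available, the least weights that the two chains can send are
\[
d(s)=\max(0,\lambda-2-s)\qquad\text{and}\qquad e(s)=\min(\lambda-1,\,2\lambda-3-s).
\]
The sink that $v$ does not choose is never overloaded. So the ports are sufficient exactly when
\[
2+d(s)+d(s')+\min(e(s),e(s'))\le\lambda .
\]
By symmetry let $s\ge s'$. If $s\le\lambda-2$, the minimum is $\lambda-1$ and the inequality fails; in this case $s+s'<2\lambda-3$. If $s\ge\lambda-1$, the inequality reads $d(s')\le s-\lambda+1$. The right side is nonnegative, so this is equivalent to $\lambda-2-s'\le s-\lambda+1$, that is, $s+s'\ge2\lambda-3$.\qed
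\end{proof}

\begin{lemma}\label{lem:grid}
Let $\lambda\ge3$, $\Delta\in\{3,4\}$ and $b=b(\lambda,\Delta)$. From a register program with $w$ registers and $m$ moves, we can build in time $(mw\lambda)^{O(1)}$ an instance $(\GG,\lambda)$ that is a \yes instance exactly when the program is feasible. The graph is acyclic, with $O(mw\lambda^2)$ vertices, degrees at most $\Delta$, and in- and out-degrees at most $2$. It comes with a path decomposition of width $w+O(1)$. All hidden constants are absolute.
\end{lemma}

\begin{proof}
Number the moves $1,\dots,m$, step by step. A {\em position} is a triple $(j,i,k)\in[m]\times[w]\times[b-1]$, and positions are ordered lexicographically. Each position has four Boolean variables $x,y,\sigma,\tau$. We impose the following conditions.
\begin{enumerate}
\item The variables $\sigma$ agree at consecutive positions with the same $j$, and so do the variables $\tau$. Write $\sigma_j$ and $\tau_j$ for the common values.
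\item For every $j$, we have $\bar\sigma_j\vee\bar\tau_j$. The first move $j$ of a step has $\bar\tau_j$, and the last has $\sigma_j\vee\tau_j$. Consecutive moves of a step have $\tau_{j+1}\leftrightarrow(\sigma_j\vee\tau_j)$.
\item For $k<b-1$, we have $x_{j,i,k+1}\to x_{j,i,k}$ and $y_{j,i,k+1}\to y_{j,i,k}$. All $x_{1,i,k}$ are false.
\item If move $j$ does not mention register $i$, then $y_{j,i,k}\to x_{j,i,k}$ for all $k$.
\item If move $j$ gives register $i$ the pair $(\alpha,\beta)$, then $y_{j,i,k}\to(x_{j,i,k}\vee\sigma_j)$ for all $k$. Moreover $\sigma_j\to x_{j,i,k}$ for $k\le\alpha$, and $\sigma_j\to\bar y_{j,i,k}$ for $k>\beta$.
\end{enumerate}
Using the nearest copies of $\sigma_j$ and $\tau_j$, we write these conditions as $O(1)$ clauses per position. Each clause has at most three variables, from one position or two consecutive positions.

For each clause, take an \textsc{Or} gadget labelled by its literals. For each $j<m$ and $i\in[w]$, take a wire $(j,i)$ whose $k$-th left port is labelled $y_{j,i,k}$ and whose $k$-th right port is labelled $\bar x_{j+1,i,b-k}$. Let $\GG$ be the completion. All its in- and out-degrees are at most $2$, and only centres can have degree more than $3$.

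Let $X_{j,i}$ and $Y_{j,i}$ count the true variables $x_{j,i,k}$ and $y_{j,i,k}$. Under Condition~3, the true ports of wire $(j,i)$ are the first $Y_{j,i}$ on the left and the first $b-1-X_{j+1,i}$ on the right. By Lemmas~\ref{lem:logic} and~\ref{lem:wire}, $(\GG,\lambda)$ is a \yes instance exactly when Conditions 1--5 can be met with $X_{j+1,i}\le Y_{j,i}$ for all $j<m$ and all $i$.

In one direction, take an execution. Let $\sigma_j$ say that move $j$ is executed, and let $\tau_j$ say that an earlier move of its step is executed. Let $X_{j,i}$ and $Y_{j,i}$ be the contents of register $i$ before and after move $j$, where a skipped move changes nothing. All the requirements hold.

In the other direction, Condition~2 makes $\sigma_j$ true for exactly one move of each step. We execute these moves. If $\sigma_j$ is true and move $j$ gives register $i$ the pair $(\alpha,\beta)$, then $X_{j,i}\ge\alpha$ and $Y_{j,i}\le\beta$. In all other cases $Y_{j,i}\le X_{j,i}$. By induction on $j$, register $i$ holds at least $X_{j,i}$ before move $j$ and at least $Y_{j,i}$ after it. In particular, every selected move can be executed.

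It remains to bound the size and the width. Ignore for now all vertices of bins except their first ones. Place each \textsc{Or} gadget at the position of one of its variables. Place everything that the completion adds for a variable at the position of that variable. Place each chain vertex of a wire at the position of its label. For $\Delta=4$, place each sink of a wire with the last vertex of its long chain. Only the centres are now unplaced. Every position holds $O(1)$ vertices, and an arc between placed vertices joins equal or consecutive positions.

The bag of a position $\pi$ contains the vertices at $\pi$ and at the next position. It also contains the centre of each wire $(j,i)$ with $(j,i,1)\le\pi\le(j+1,i,b-1)$. This interval includes the positions of all neighbours of the centre, so we have a path decomposition. A bag contains at most two centres for the register of $\pi$ and at most one for each other register. Its size is therefore $w+O(1)$. The ignored vertices form pendant paths of length less than $\lambda$. Sweeping these paths one at a time adds at most $2$ to the width. There are $O(mw\lambda)$ positions, and hence $O(mw\lambda^2)$ vertices.\qed
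\end{proof}

\begin{theorem}\label{thm:lower}
Assume the pw-SETH and let $0<\eps<1$. Consider \rd on acyclic graphs with in- and out-degrees at most $2$, given with a path decomposition of width $w$.
\begin{enumerate}
\item[(i)] For no fixed $\lambda,\Delta\ge3$ can it be solved in time $b(\lambda,\Delta)^{(1-\eps)w}n^{O(1)}$.
\item[(ii)] If $\lambda$ is part of the input, it cannot be solved in time $F(w)\lambda^{(1-\eps)w}n^{O(1)}$ for any function $F$, even when $\Delta=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a CNF formula with a path decomposition of its primal graph. Split each long clause into clauses of length three in the usual way. The new variables can be placed, two at a time, in copies of a bag that contains the clause. So the width grows by at most $2$. Let $\varphi$ be the new formula and $p$ the size of its largest bag. We apply Lemmas~\ref{lem:program} and~\ref{lem:grid} and run the supposed algorithm.

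(i) We may assume $\Delta\le4$. For constant $r$, the instance has size $|\varphi|^{O(1)}$ and width at most $rp/(r\log b-1)+O(\log(p+1))$. The total time is $2^{\gamma p}|\varphi|^{O(1)}$, where
\[
\gamma=(1-\eps)\frac{r\log b}{r\log b-1}.
\]
For large $r$ we have $\gamma<1$, contrary to the pw-SETH.

(ii) Fix a large integer $k$. Take $\Delta=3$, $r=1$ and $\lambda=b=2^{\lceil p/k\rceil+1}$. Then $w_0\le k$, so the width is at most the constant $k+\log k+O(1)$. The size of the instance and the time to build it are $(\lambda|\varphi|)^{O(1)}$, with an exponent independent of $k$. Up to a factor depending only on $k$, the total time is
\[
\lambda^{(1-\eps)(k+\log k)+O(1)}|\varphi|^{O(1)}.
\]
For large $k$, the exponent of $\lambda$ is at most $(1-\eps/2)k$. Since $\lambda^k\le2^{p+2k}$, this again contradicts the pw-SETH.\qed
\end{proof}

\section{FPT Algorithms}

We now match Theorem~\ref{thm:lower}, even on tree decompositions. Call a function $f:\EE\to\{0,\dots,\lambda-1\}$ a {\em flow}, and let $a_v$ be its sum over the arcs entering $v$. The flow is {\em valid} at a sink $v$ if $a_v\le\lambda-1$. It is valid at a non-sink $v$ if exactly one arc leaving $v$ has a positive value, and that value is $a_v+1$.

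The weights carried in a solution form a flow that is valid everywhere. Conversely, in such a flow the values strictly increase along positive arcs. So these arcs form no cycle, and by induction each value is the weight of the tail. Hence solutions correspond bijectively to flows that are valid everywhere.

For a non-sink $v$, let $y_v$ be the number of positive arcs leaving $v$. Let $x_v$ be $a_v$ plus the sum of $\lambda-1-f(e)$ over those arcs $e$. Then
\begin{equation}\label{eq:valid}
f\text{ is valid at }v\iff x_v=\lambda-2\text{ and }y_v=1 .
\end{equation}

The idea is to write validity at $v$ as a sum of $b$ products over the arcs at $v$, up to an error that vanishes with a formal variable. This is a border rank decomposition. Fast joins through algebraic transforms and low-rank decompositions are an established technique~\cite{rooij,bclp}, and the last identity in the proof is essentially Strassen's~\cite{strassen}.

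\begin{theorem}\label{thm:alg}
Given a tree decomposition of width $w$, \rd can be solved in time $(2\lambda-2)^wn^{O(1)}$. If every vertex has in-degree at most $1$ or out-degree at most $1$, and in particular if $\Delta\le3$, it can be solved in time $\lambda^wn^{O(1)}$. The exponent of $n$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $b$ be $2\lambda-2$ or $\lambda$, respectively. We compute with Laurent polynomials in $\xi$ over $\mathbb Q$, and write $O(\xi)$ for one that contains only positive powers of $\xi$. For every vertex $v$ we find Laurent polynomials $c_{v,i}$ and $g_{v,e,i}(a)$ such that, for all flows $f$,
\begin{equation}\label{eq:rank}
\sum_{i=1}^{b}c_{v,i}\prod_{e\text{ at }v}g_{v,e,i}(f(e))=\ind{f\text{ is valid at }v}+O(\xi).
\end{equation}
Shorter sums are padded with zeros. For integers $m,a\ge0$, and with $0^0=1$, we have
\[
D_m(a):=\frac{1}{m!\,\xi^m}\sum_{i=0}^m(-1)^{m-i}\binom mi(i\xi)^a=\ind{a=m}+O(\xi).
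\]
Indeed, the $m$-th finite difference of $i\mapsto i^a$ is $0$ for $a<m$ and $m!$ for $a=m$. Each of $a_v,x_v,y_v$ is a sum of nonnegative contributions of single arcs. So with any of them as the exponent, the power $(i\xi)^a$ factors over the arcs at $v$.

For a sink, use $\sum_{m=0}^{\lambda-1}D_m(a_v)$. Collecting terms with the same $i$ leaves $\lambda$ products. For a non-sink, by~\eqref{eq:valid}, we can use $D_{\lambda-2}(x_v)D_1(y_v)$, which has $2\lambda-2$ products. If only one arc $e$ leaves $v$, use $\ind{f(e)>0}D_{\lambda-2}(x_v)$ instead, which has $\lambda-1$ products. If at most one arc enters a non-sink $v$, then $a_v$ depends on at most one arc, and we can use
\[
\frac1\xi\sum_{i=1}^{\lambda-1}\ind{a_v=i-1}\prod_e\bigl(\ind{f(e)=0}+\xi\,\ind{f(e)=i}\bigr)
-\frac1\xi\,\ind{a_v\le\lambda-2}\prod_e\ind{f(e)=0},
\]
where $e$ ranges over the arcs leaving $v$. This has $\lambda$ products. The terms of order $\xi^{-1}$ cancel, and the constant term indicates that one outgoing arc has value $a_v+1$ and the others have value $0$. This proves~\eqref{eq:rank}.

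Multiply~\eqref{eq:rank} over all $v$ and sum over all $f$. The number of solutions is then the constant term of
\[
\sum_{\rho:\VV\to[b]}\ \prod_{v\in\VV}c_{v,\rho(v)}\prod_{e=(u,v)\in\EE}\ \sum_{a=0}^{\lambda-1}g_{u,e,\rho(u)}(a)\,g_{v,e,\rho(v)}(a).
\]
This is a weighted count of the $b$-colourings of $\VV$, with one factor per vertex and one per arc. Assign each factor to one bag that contains its vertices, and process a nice tree decomposition from the leaves up. Each table is indexed by the at most $b^{w+1}$ colourings of its bag. Forgetting a vertex sums over its colour, and a join multiplies two tables entry by entry. Since $\lambda\le n$, all exponents of $\xi$ and all bit lengths are $n^{O(1)}$; the denominators divide $((\lambda-1)!)^n$. The running time follows.\qed
\end{proof}

In particular, \rd is solvable in polynomial time on trees, a case asked about in~\cite{dms}.

\section{Structural Results}

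We finally show that the assumption in Theorem~\ref{thm:lower} cannot be weakened. Here we set $b(\lambda,\Delta)=\lambda$ for all $\Delta\le3$.

\begin{theorem}\label{thm:equiv}
For \rd given with a path decomposition of width $w$, the following are equivalent.
\begin{enumerate}
\item[(i)] The pw-SETH is false.
\item[(ii)] For some $\eps>0$, all instances can be solved in time $b(\lambda,\Delta)^{(1-\eps)w}n^{O(1)}$.
\item[(iii)] For some $\eps>0$ and some fixed $\lambda,\Delta\ge3$, the instances with cap $\lambda$ and degrees at most $\Delta$ can be solved in time $b(\lambda,\Delta)^{(1-\eps)w}n^{O(1)}$.
\item[(iv)] For some $\eps>0$ and some function $F$, all instances can be solved in time $F(w)\lambda^{(1-\eps)w}n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (ii) implies (iii) and (iv), and each of these implies (i) by Theorem~\ref{thm:lower}. To derive (ii) from (i), suppose that satisfiability can be decided in time $2^{(1-\delta)p}|\varphi|^{O(1)}$ for some $\delta>0$.

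We scan the decomposition and guess the flow on each arc at the first bag that contains both its ends. Every vertex of the current bag has a register with $b$ values. The register is reset when the vertex appears and checked when it leaves.

For $\Delta\ge4$, a sink stores the partial sum of $a_v$, and a non-sink stores the partial sums of $x_v$ and $y_v$. These sums only grow, so we reject as soon as one exceeds $\lambda-1$, $\lambda-2$ or $1$, respectively. By~\eqref{eq:valid}, $2\lambda-2$ values suffice.

For $\Delta\le3$, a vertex stores the value of its first arc. At its second arc, it guesses the value of the third, if there is one, and checks validity. It then stores only the guess, to compare it with the third arc. A vertex of degree $1$ is checked at its only arc. So $\lambda$ values suffice.

Thus the instance is described by $w+1$ registers and a sequence of $n^{O(1)}$ operations. Each operation is a relation between the old and new contents of at most two registers. Fix a constant $r$, and encode each group of $r$ registers by $\lceil r\log b\rceil$ Boolean variables. For each operation, introduce fresh variables for the at most two groups involved, and one clause for each forbidden combination of their old and new bits. The formula has size $b^{O(r)}n^{O(1)}$, and it is satisfiable exactly when a valid flow exists.

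For each operation, take a bag with the current variables of all groups and the fresh variables. This gives a path decomposition of width at most
\[
(w/r+3)(r\log b+1)\le(1+1/r)\,w\log b+6r\log b .
\]
Since $b\le2n$, we solve the instance in time $b^{(1-\delta)(1+1/r)w}n^{O(r)}$. Choosing $r\ge1/\delta$ gives (ii) with $\eps=\delta^2$.\qed
\end{proof}

\section{Conclusion and Future Direction}

We have shown that counting the voters is an optimal kernelization for \rd up to a constant factor, unless \collapse. Under the pw-SETH, we have also found the optimal base for treewidth for every cap $\lambda\ge3$ and every degree bound $\Delta\ge3$.

We did not optimize the constant $1/100$, and we do not know whether a kernel with $(1-\eps)\lambda t$ vertices exists for some fixed $\eps>0$. Our results also leave open the best running times for the two other tractable parameters of~\cite{dms}, the number of deleted arcs and the number of non-sink vertices.

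\end{document}
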